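# A Ranking Game with Dimension-Free Expert Sample Complexity under Coverage and Known Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many expert trajectories imitation needs once offline rankings are available. The setting is an MDP with horizon $H$ and known dynamics, and a finite class $\mathcal R$ of $[0,1]$-valued state-only rewards that contains the true reward. The ranked trajectories come from a known policy that covers the expert's state-action visitation with ratio $C$. The annotator has a quantitative bias toward the correct order, but no link function is assumed.

Given $N$ state-only expert trajectories and $\mathrm{poly}(H,C,N)\log|\mathcal R|$ rankings, a ranking game attains imitation gap $\tilde O(H(CH)^{1/4}/\sqrt N)$. If both policies mix in $\tau$ steps, the gap is also $\tilde O(\sqrt{C\tau^3/N})$. Neither bound depends on the reward class or the number of states. For fixed $C$ and $\tau$, one expert trajectory gives a gap polylogarithmic in $H$. Both rates are optimal up to logarithms: the first for $10\le C\le H$ and $N\ge\sqrt{CH}$, and the second for $C\ge10$, $\tau\ge4$ and $C\tau^2\le H$. The main tool is a structure theorem: bounded Markov rewards that order the trajectories of a $\tau$-mixing chain alike have metric entropy $\tilde O(\tau/\epsilon)$ at every scale $\epsilon\le\tau$.

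## 1 Introduction

Expert trajectories are expensive, and rankings of ordinary trajectories are comparatively cheap. The ranking game of Sikchi et al. (2023) uses both. It needs no expert actions and no active queries, and its reward agent fits the order of behaviors without modeling the annotator's noise. Their equilibrium bound, however, covers only the ranking of the agent below the expert. It leaves open how much expert data the offline rankings can replace.

Neither source is enough alone. With observations alone, the number of trajectories must grow with the complexity of the reward class. With rankings alone, the optimal policy may be unidentifiable, because an order does not say how to trade off risky outcomes (Wang et al., 2023).

There is a simple reason to hope for more from the combination. Rewards that induce one order are monotone functions of one score. The Dvoretzky–Kiefer–Wolfowitz inequality then estimates all their means at once, to accuracy $H/\sqrt N$. But this argument needs the order of the *expert's* trajectories. Offline data can cover every state-action pair the expert visits while giving its typical trajectories exponentially small probability. We show that the rate $H/\sqrt N$ is in fact unattainable under such coverage.

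Our main result is that the reward class nevertheless disappears from the expert's sample complexity. Assume known dynamics, a realizable finite reward class, and polynomially many informative rankings from a known policy with coverage ratio $C$. Then:

- **Any MDP.** An imitation gap of $\epsilon H$ requires only $\tilde O(\sqrt{CH}/\epsilon^2)$ expert trajectories. The quantity $\sqrt{CH}$ takes the place of $\log|\mathcal R|$.
- **Mixing time $\tau$ for both policies.** A gap of $\epsilon$ in *total* return requires only $\tilde O(1+C\tau^3/\epsilon^2)$ expert trajectories.
- **Lower bounds.** Both rates are tight up to logarithms in the ranges given in Theorem 5.1. For fixed $C\ge10$ and $\tau\ge4$, one trajectory alone can leave a gap $\Omega(H)$, and polynomially many rankings alone can leave $\tilde\Omega(\sqrt H)$. Together they leave $\mathrm{polylog}(H)$.

## 2 Related Work

| Data | Assumption on rankings | Guarantee |
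|---|---|---|
| $N$ observations (Syed & Schapire, 2007) | not used | $O(H\sqrt{\log\lvert\mathcal R\rvert/N})$ |
| $m$ rankings (Ren & Xie, 2026) | known Bradley–Terry link, coverage | $\tilde O(H^2\sqrt{C/m})$, up to link constants |
| Rankings (Wang et al., 2023) | unknown or noiseless link | optimal policy can be unidentifiable |
| Both (this paper) | no link, coverage, $m$ polynomially large | $\tilde O\big(\tau\sqrt{\min\{C\tau,\sqrt{CH}\}/N}\big)$ |

*Table 1: Guarantees for returns in $[0,H]$. The last row assumes known dynamics and always applies with $\tau=H$.*

**Imitation as a Game:** Apprenticeship learning compares the agent with the expert under every reward in a class (Abbeel & Ng, 2004; Syed & Schapire, 2007). Bounds for this approach and its successors grow with the complexity of the discriminators (Sun et al., 2019) or the number of states (Rajaraman et al., 2020). Behavior cloning admits horizon-independent bounds, but it needs actions and pays for the policy class (Foster et al., 2024).

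**Learning from Preferences:** Ibarz et al. (2018), Palan et al. (2019) and Sikchi et al. (2023) combine preferences with demonstrations, and Brown et al. (2019) learn from ranked trajectories. Guarantees such as those of Ren & Xie (2026) recover reward magnitudes from a known noise model. Skalse et al. (2023) study what noiseless comparisons leave undetermined. We know of no earlier bound in which link-free offline rankings remove the reward class from the expert's sample complexity.

**Techniques:** Our first step is the maximum rank correlation estimator of Han (1987). Ai et al. (2014) used normal approximation to recover a direction from one-bit data, and Theorem 4.1(b) follows that idea. Our change of measure is a form of the performance difference lemma (Kakade & Langford, 2002); see also Jia et al. (2025). Berry–Esseen bounds for inhomogeneous chains are known (Saulis & Statulevičius, 1991; Dolgopyat & Hafouta, 2023), and we derive the version we need to track $\tau$. Chaining with truncation is also classical (Ossiander, 1987). The main new ingredient is the entropy bound in Theorem 4.1(a).

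## 3 Background

We work in an MDP with finitely many states and actions, horizon $H$, and time-dependent transitions. Policies are Markov. A trajectory is a state sequence $x=(s_1,\dots,s_H)$, preceded by a fixed dummy state $s_0$. We identify a reward $R=(R_h)_{h\le H}$ with its return $R(x)=\sum_hR_h(s_h)$ and write $J(R;\pi)=\mathbb E_\pi R(x)$.

The learner knows the dynamics, a behavior policy $\mu$, and a finite class $\mathcal R$ of rewards with $R_h\in[0,1]$. The class contains the true reward $R^\star$. The imitation gap of $\hat\pi$ is $J(R^\star;\pi^E)-J(R^\star;\hat\pi)$. The expert $\pi^E$ need not be optimal.

**Coverage and Mixing:** Let $\rho^\pi_h$ be the state-action visitation at step $h$. For a known $C\ge1$ we assume
$$\pi^E\in\Pi_C:=\{\pi:\rho_h^\pi\le C\rho_h^\mu\text{ for all }h\}.$$
A chain *mixes in $\tau$ steps* if, for all $1\le h\le H-\tau$, the laws of $s_{h+\tau}$ given any two possible values of $s_h$ are within total variation $1/2$. Let $\tau\le H$ be a known positive integer such that the chains of $\mu$ and $\pi^E$ both mix in $\tau$ steps. The choice $\tau=H$ imposes no restriction.

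**Data:** The learner receives $N$ independent expert trajectories. Independently, it receives $m$ i.i.d. triples $(x,x',y)$, where $x,x'$ are independent trajectories of $\mu$ and $y\in[-1,1]$ is a label. Write $\Delta_R=R(x)-R(x')$. We assume
$$\mathbb E[y\mid x,x']=\beta(x,x')\,\Delta_{R^\star}\quad\text{for an unknown function }\beta\ge\gamma/H>0.\tag{1}$$
Noiseless labels $y=\operatorname{sgn}\Delta_{R^\star}$, with $\operatorname{sgn}0=0$, satisfy (1) with $\gamma=1$. The condition also allows labels flipped with pair-dependent probability at most $(1-\gamma)/2$, and Bradley–Terry labels with an unknown, bounded, pair-dependent temperature.

Unless marked otherwise, $\mathbb E$, the $L^2$ norm $\|\cdot\|$ and the standard deviation $\operatorname{sd}$ refer to $\mu$. The letters $K$ and $c$ denote positive universal constants whose values may change between uses.

## 4 A Ranking Game with Dimension-Free Expert Sample Complexity

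We first describe the game. We then show that rankings confine the reward agent to a small set, and use that set to instantiate the game.

### 4.1 The Two Players

The game is specified by a base reward $\bar R$ and a finite family of *test rewards* $F$. Each test has an estimate $\hat J(F)$ of the expert's return and a margin $k_F$. The policy agent leads, and the reward agent responds with weights on the tests:
$$\max_{\pi\in\Pi_C}\ \inf_{\lambda\ge0}\ \ J(\bar R;\pi)+\sum_F\lambda_F\big(J(F;\pi)-\hat J(F)+k_F\big).\tag{2}$$
The policy agent therefore maximizes $J(\bar R;\pi)$ subject to $J(F;\pi)\ge\hat J(F)-k_F$ for every $F$. This is a linear program in the visitation of $\pi$.

### 4.2 A Ranking Loss for the Reward Agent

For any real-valued score $S$ on trajectories, define
$$\mathcal L(R;S)=\mathbb E\big[\,|\Delta_R|-\Delta_R\operatorname{sgn}\Delta_S\,\big]\ \ge0.$$
This loss charges $R$ for each strict preference that $S$ does not share, in proportion to its strength under $R$. Evaluating it needs no labels.

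**Theorem 4.1** (Entropy of the rewards that share an order). *Let $\mu$ mix in $\tau\le H$ steps, let $0<\epsilon\le\tau$, and let $S$ be any score. Let $\mathcal V$ be a finite nonempty set of rewards with values in $[0,1]$, each satisfying $\mathcal L(R;S)\le\epsilon^4/(24^4H^5)$.*

*(a) If the elements of $\mathcal N\subseteq\mathcal V$ are more than $\epsilon$ apart in $\|\cdot\|$, then*
$$\log|\mathcal N|\le K\,\frac\tau\epsilon\,\log^{5/2}\frac{2H^2}\epsilon .$$

*(b) Let $\bar R\in\mathcal V$ have the largest variance, and put $\alpha_R=\operatorname{sd}(R)/\operatorname{sd}(\bar R)$, with $0/0=0$. Then $\operatorname{sd}(R-\alpha_R\bar R)\le K_0\tau$ for all $R\in\mathcal V$, where $K_0\ge2$ is universal.*

*Proof.* See Appendix A.3.

**Comments on Theorem 4.1:** Monotonicity alone gives entropy of order $H/\epsilon$. Additivity alone gives no bound that is free of the state space. The theorem uses both properties.

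The order $\tau/\epsilon$ is sharp. Draw a state $w$ uniformly from $\{0,\dots,d-1\}$ and hold it for $\tau$ steps. The rewards $(w+v_w/2)/d$, for $v\in\{0,1\}^d$, all induce the same order. By the Gilbert–Varshamov bound, $e^{cd}$ of them are $c\tau/d$ apart.

### 4.3 Instantiating the Game

**Algorithm 1: Multiscale ranking game**

1. Choose $S\in\mathcal R$ to maximize $\sum_{i\le m}y_i\operatorname{sgn}(S(x_i)-S(x_i'))$.
2. Let $\mathcal V=\{R\in\mathcal R:\mathcal L(R;S)\le\xi\}$, where $\xi=48^{-4}H^{-7}(CN)^{-2}$. Note that $S\in\mathcal V$. Define $\bar R$ and $\alpha_R$ as in Theorem 4.1(b). If $C\tau^2>H$, reset every $\alpha_R$ to $0$.
3. Let $\epsilon_j=2^{-j}\min\{\tau,\sqrt{H/C}\}$, and let $j_*\ge0$ be the first index with $\epsilon_{j_*}\le(CHN)^{-1/2}$. For $j\le j_*$, take a maximal set $\mathcal N_j\subseteq\mathcal V$ whose elements are more than $\epsilon_j$ apart.
4. The tests at level $0$ are $R-\alpha_R\bar R$ for $R\in\mathcal N_0$. The tests at level $j\ge1$ are $R-R'$, where $R\in\mathcal N_j$ and its *parent* $R'$ is a nearest element of $\mathcal N_{j-1}$.
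5. For each test $F$ at level $j$, compute the clipped estimate $\hat J(F)$ of Lemma A.3 with parameters
$$\nu_j=K_0\sqrt C\,\epsilon_j,\qquad t_j=\log\big(4(j_*+1)|\mathcal N_j|/\delta\big).$$
Use the representation of $F$ given in Appendix A.4. Set $k_F=K_1\nu_j\sqrt{\tau t_j/N}$, with $K_1$ from Lemma A.3.
6. Return a solution $\hat\pi$ of (2), or $\mu$ if its constraints are infeasible.

**Theorem 4.2** (Performance of the ranking game). *In the setting of Section 3, let $N\ge1$ and $\delta\in(0,1)$, and suppose*
$$m\ge K\gamma^{-2}H^{16}(CN)^4\log(4|\mathcal R|/\delta).$$
*Then, with probability at least $1-\delta$,*
$$J(R^\star;\pi^E)-J(R^\star;\hat\pi)\le K\tau\sqrt{\frac{\min\{C\tau,\sqrt{CH}\}\,\big(\log^{5/2}(2CHN)+\log(1/\delta)\big)}{N}}.$$

*Proof.* See Appendix A.4.

**Comments on Theorem 4.2:** The reward class enters only through $m$, and the numbers of states and actions do not enter at all. Taking $\tau=H$ gives $\tilde O(H(CH)^{1/4}/\sqrt N)$ in every MDP.

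Under fast mixing, the gap is far smaller than the sampling error of the expert's average return, which can be of order $\sqrt{H\tau/N}$. The game never estimates that return. It maximizes along the direction $\bar R$, which the rankings identify, and consults the expert only about the remainder.

## 5 Lower Bounds

We address two questions:

1. *Optimality:* Can another algorithm, or a much larger ranking dataset, improve Theorem 4.2?
2. *Need for both sources:* What is lost when either source is removed?

**Theorem 5.1** (Lower bounds). *Let $H\ge\tau\ge4$, $C\ge10$ and $\Lambda=\log(40(m+1))$. In each case below there are a known MDP, behavior policy and reward class on which every learner, for some $R^\star\in\mathcal R$, has at least the stated expected imitation gap. The assumptions of Section 3 hold, the labels are noiseless, and the expert is deterministic and optimal.*

*(a) If $C\tau^2\le H$ and $N\ge1$, the gap is at least $c\sqrt{C\tau^3/N}/\Lambda$, with $|\mathcal R|=2$.*

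*(b) If $\tau=H\ge C$ and $N\ge1$, it is at least $cH\min\{1,(CH)^{1/4}/\sqrt N\}/\Lambda$, with $\log_2|\mathcal R|=\lceil\sqrt{CH}\rceil$.*

*(c) If $C\tau^2\le H$ and $N=0$, it is at least $c\tau\sqrt{CH}/\Lambda$, with $|\mathcal R|=2$.*

*(d) If $m=0$ and $N\ge1$, it is at least $cH$, with $\log_2|\mathcal R|\le NH$.*

*Proof.* See Appendix A.5.

**Optimality:** Parts (a) and (b) match the powers of $H$, $C$, $\tau$ and $N$ in Theorem 4.2. Any further polynomial increase in $m$ can improve these rates only by logarithmic factors.

**Need for Both Sources:** Parts (c) and (d) are baselines from the same construction. For a rich class, $N$ observations alone give no useful guarantee. Added to the rankings when $C\tau^2\le H$, they reduce the worst-case gap by a factor of $\sqrt{HN/\tau}$, up to logarithms.

## 6 Conclusion

With known dynamics and state-action coverage, polynomially many offline rankings bear the whole statistical cost of the reward class, without any link function. What remains for the expert is a problem of entropy $\tilde O(\tau/\epsilon)$. We determined its minimax rate, up to logarithms and in the ranges of Theorem 5.1, for unrestricted MDPs and for fast-mixing ones.

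**Limitations:** We do not prove tightness for $\sqrt{H/C}<\tau<H$ or for $C>H$. The polynomial number of rankings is large, and we have not optimized it. Algorithm 1 enumerates $\mathcal R$ and uses the dynamics. The results therefore concern human data, not computation or exploration. They also require a true reward that is additive and lies in $\mathcal R$.

## Appendix A: Theory

### A.1 Sums along a Markov chain

For a Markov chain and a sum $F=\sum_hF_h(s_h)$, define
$$V_h(s)=\mathbb E\Big[\sum_{j>h}F_j(s_j)\,\Big|\,s_h=s\Big],\qquad D_h=F_h(s_h)+V_h(s_h)-V_{h-1}(s_{h-1}).$$
The $D_h$ are martingale differences. Put
$$M_{a,b}=\sum_{a<h\le b}D_h=\sum_{a<h\le b}F_h(s_h)+V_b(s_b)-V_a(s_a),$$
so that $M_{0,H}=F-\mathbb EF$. Write $\|M_{a,b}\|_s$ for the $L^2$ norm given $s_a=s$.

**Lemma A.1.** *Suppose the chain mixes in $\tau$ steps and $F_h\in[0,1]$. Let $\sigma=\operatorname{sd}(F)$.*

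*(a) Each $V_h$ has oscillation at most $2\tau$, $|D_h|\le2\tau$, and $\big|\|M_{a,b}\|_s-\|M_{a,b}\|\big|\le K\tau$.*

*(b) For $t\ge1$, $\ \mathbb P\big(|F-\mathbb EF|>K(\sigma\sqrt t+\tau t)\big)\le2e^{-t}$.*

*(c) If $\sigma>0$, then $\sup_z|\mathbb P(F-\mathbb EF\le\sigma z)-\Phi(z)|\le K\tau/\sigma$, where $\Phi$ is the standard normal distribution function. Hence $\mathbb P(F\in T)\le K(|T|+\tau)/\sigma$ for every interval $T$.*

*Proof.* Over $j$ steps, total variation contracts by the factor $2^{-\lfloor j/\tau\rfloor}$. Summing over $j\ge1$ bounds the oscillation of $V_h$ by $2\tau-1$, which gives $|D_h|\le2\tau$.

Start two copies of the chain from different states at time $a$. Couple them maximally every $\tau$ steps, and keep them together once they meet. Their meeting time has $L^2$ norm at most $K\tau$, and their values of $M_{a,b}$ differ by at most that time plus $4\tau$. This proves (a).

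*Blocks.* Set $a_0=0$. Let $a_i$ be the first $b\ge a_{i-1}+3\tau$ with $\|M_{a_{i-1},b}\|\ge\tau$, or $H$ if there is none. Stop at $a_n=H$. Orthogonality gives $n\le1+\sigma^2/\tau^2$.

Each block sum $M^{(i)}=M_{a_{i-1},a_i}$ has norm at most $5\tau$. For a block of length at most $3\tau$, this bound holds pointwise. For a longer block, the norm was below $\tau$ one step before its end.

By (a), from any time and state inside a block, the rest of the block sum has conditional norm at most $B=K\tau$. By Kolmogorov's maximal inequality, the martingale moves by more than $2B$ before the block ends with probability at most $1/4$. Restarting after each such move gives
$$\mathbb P\big(|M^{(i)}|>j(2B+2\tau)\mid s_{a_{i-1}}\big)\le4^{-j}.$$
So there is a universal $c_0\le1$ such that, for complex $z$ with $|z|\le r:=c_0/\tau$,
$$\mathbb E\big[|e^{zM^{(i)}}-1|\ \big|\ s_{a_{i-1}}\big]\le1/10.\tag{3}$$

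*Absence of zeros.* Let $\psi_i(s)=\mathbb E[e^{zM_{a_i,H}}\mid s_{a_i}=s]$. We show by backward induction that $\psi_i=b_i(1+e_i)$ for a constant $b_i\ne0$ and a function with $|e_i|\le1/4$. For $i=n$ take $e_n=0$. For the inductive step, condition on $s_{a_{i-1}}=s$:
$$\psi_{i-1}(s)/b_i=1+\mathbb E[e_i\mid s]+\mathbb E\big[(e^{zM^{(i)}}-1)(1+e_i)\mid s\big].$$
The last term has modulus at most $1/8$. The middle term has modulus at most $1/4$. It varies with $s$ by at most $1/16$, because either $e_i=0$ or the block has length at least $3\tau$. Thus $\psi_{i-1}/b_i$ is within $3/16$ of a constant of modulus at least $3/4$, which completes the induction.

*Cumulants.* It follows that $f(z)=\log\mathbb Ee^{z(F-\mathbb EF)}$ is analytic on $|z|\le r$. By (3), $\operatorname{Re}f\le n/10$. Carathéodory's coefficient inequality now bounds the cumulants:
$$|\Gamma_j|\le j!\,(n/5)\,r^{-j}.$$
In particular $f(z)\le K(\sigma^2+\tau^2)z^2$ for real $|z|\le r/2$, and Chernoff's bound gives (b).

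Part (c) is trivial for $\sigma<\tau$. Otherwise $n\le2\sigma^2/\tau^2$, so for $j\ge3$,
$$|\Gamma_j|/\sigma^j\le j!/\Delta^{j-2},\qquad\Delta=c_0^3\sigma/\tau.$$
A standardized random variable whose cumulants satisfy this bound is within Kolmogorov distance $K/\Delta$ of the standard normal (Saulis & Statulevičius, 1991, Corollary 2.1; Döring et al., 2021, Theorem 2.4). ∎

**Lemma A.2** (Change of measure). *Let $F$ be any real-valued reward, with differences $D_h$ computed under $\mu$. For every $\pi\in\Pi_C$, we have $F=J(F;\mu)+\sum_hD_h$ almost surely under $\pi$, and*
$$\sum_h\mathbb E_\pi D_h^2\le C\operatorname{sd}(F)^2,\qquad|J(F;\pi)-J(F;\mu)|\le\sqrt{CH}\operatorname{sd}(F).$$

*Proof.* The law of $(s_{h-1},s_h)$ under $\pi$ is at most $C$ times its law under $\mu$. So $D_h$ is defined along the trajectories of $\pi$, and the identity follows by telescoping. The first inequality follows from $\sum_h\mathbb E_\mu D_h^2=\operatorname{sd}(F)^2$. The second follows from the first by Cauchy–Schwarz. ∎

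**Lemma A.3** (Clipped estimate). *Suppose that under $\pi^E$ we have $F=f_0+\sum_hf_h(s_{h-1},s_h)$, where $f_0$ is a constant and $\sum_h\mathbb E_{\pi^E}f_h^2\le\nu^2$. For $t\ge1$, clip each $f_h$ to $[-B,B]$, where $B=\nu\sqrt{N/(\tau t)}$. Let $\hat J(F)$ be $f_0$ plus the average clipped sum over the $N$ expert trajectories. For a universal $K_1$, with probability at least $1-2e^{-t}$,*
$$|\hat J(F)-J(F;\pi^E)|\le K_1\nu\sqrt{\tau t/N}.$$

*Proof.* Clipping changes the mean by at most $\nu^2/B=\nu\sqrt{\tau t/N}$.

Concatenate the pairs $(s_{h-1},s_h)$ of all $N$ trajectories. The result is a Markov chain that mixes in $2\tau$ steps. Ibragimov's (1962) inequality states that $|\operatorname{Cov}(X,Y)|\le2\sqrt\phi\,\|X\|_2\|Y\|_2$, where $\phi$ is the uniform mixing coefficient between $X$ and $Y$. At lag $i$ we have $\phi\le2^{-\lfloor i/(2\tau)\rfloor}$, so the total clipped sum has variance at most $KN\tau\nu^2$.

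Apply Lemma A.1(b) after rescaling $[-B,B]$ to $[0,1]$. With the stated probability, the total deviates from its mean by at most $K(\nu\sqrt{N\tau t}+\tau Bt)\le K\nu\sqrt{N\tau t}$. Divide by $N$. ∎

### A.2 From the ranking loss to monotonicity

Let $\omega$ be uniform on $[0,1]$ and independent of $x\sim\mu$. The *rank* of $x$ under $S$ is
$$U_S=\mathbb P_{x'}\big(S(x')<S(x)\big)+\omega\,\mathbb P_{x'}\big(S(x')=S(x)\big).$$
It is uniform on $[0,1]$. Let $Q_R$ be the quantile function of $R(x)$.

**Lemma A.4.** *If $R(x)\in[0,H]$, then $\mathbb E|R-Q_R(U_S)|\le\sqrt{H\mathcal L(R;S)}$.*

*Proof.* We have $\mathbb E[\operatorname{sgn}\Delta_S\mid x]=2\mathbb E[U_S\mid x]-1$. By the symmetry of $x$ and $x'$, this gives $\mathcal L(R;S)=4\mathbb E[R(U_R-U_S)]$.

Fix $t$ and put $u=\mathbb P(R\le t)$. Let $A_t=\{R>t\}$, which equals $\{U_R>u\}$ almost surely, and let $A_t'=\{Q_R(U_S)>t\}=\{U_S>u\}$. These events have equal probability, and $\mathbb E[1_{A_t}U_R]=\mathbb E[1_{A'_t}U_S]$. Therefore
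$$\mathbb E[1_{A_t}(U_R-U_S)]=\mathbb E[(1_{A_t'}-1_{A_t})(U_S-u)]=\mathbb E\big[1_{A_t\triangle A_t'}|U_S-u|\big]\ge\tfrac14\mathbb P(A_t\triangle A_t')^2.$$
Integrating over $t$ and applying Cauchy–Schwarz gives
$$\mathcal L(R;S)\ge\int_0^H\mathbb P(A_t\triangle A_t')^2\,dt\ge\frac1H\big(\mathbb E|R-Q_R(U_S)|\big)^2.\qquad∎$$

### A.3 Proof of Theorem 4.1

Work in $L^2$ of the pair $(x,\omega)$. Let $\mathcal H$ be the finite-dimensional subspace of all sums $\sum_hF_h(s_h)$, and let $P$ be the orthogonal projection onto it. The next lemma shows that a function supported on a thin slice of returns has only a small additive part.

**Lemma A.5** (Thin slices). *Let $G$ be a reward with values in $[0,1]$, let $\sigma=\operatorname{sd}(G)$, and let $\ell\ge1$ be an integer. Put $\kappa=\tau\ell/\max\{\sigma,\tau\ell\}$. There is an event $\Omega_0$ with $\mathbb P(\Omega_0^c)\le H2^{-\ell}$ such that*
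$$\|Pg\|^2\le K\kappa\|g\|^2$$
*whenever $g$ vanishes outside $\Omega_0\cap\{G\in T\}$ for some interval $T$ of length at most $3\tau$.*

*Proof.* If $\sigma/(\tau\ell)$ is at most a universal constant, the claim follows from $\|Pg\|\le\|g\|$. So assume this ratio is large.

Let $M$ be the martingale of $G$, and let $k$ be the first time with $\|M_{0,k}\|^2\ge\sigma^2/2$. Since $|D_k|\le2\tau$, we also have $\|M_{k,H}\|\ge\sigma/2$. Let $\mathcal F_-$ be generated by $s_1,\dots,s_k$, and $\mathcal F_+$ by $s_k,\dots,s_H$.

By the Markov property, each $F\in\mathcal H$ is the orthogonal sum of $\mathbb E[F\mid\mathcal F_-]$ and an $\mathcal F_+$-measurable remainder. Bounding $\langle F,g\rangle$ by Cauchy–Schwarz gives
$$\|Pg\|^2\le\|\mathbb E[g\mid\mathcal F_-]\|^2+\|\mathbb E[g\mid\mathcal F_+]\|^2.$$
Moreover,
$$\mathbb E[g\mid\mathcal F_\pm]^2\le\mathbb E[g^2\mid\mathcal F_\pm]\ \mathbb P\big(\Omega_0\cap\{G\in T\}\mid\mathcal F_\pm\big).$$
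It suffices to bound both conditional probabilities by $K\kappa$.

*Given the past.* By Lemma A.1(a), the conditional standard deviation of $G$ is at least $\sigma/2-K\tau\ge\sigma/4$. Lemma A.1(c), applied to the chain started at $s_k$, gives the bound.

*Given the future.* Since $\|M_{0,k}\|\le k+2\tau$, the index $j=k-\tau\ell$ is positive. Let $G'=\sum_{h\le j}G_h(s_h)$. The variable $M_{0,k}-G'$ has oscillation at most $\tau\ell+2\tau$, so $\operatorname{sd}(G')\ge\sigma/4$. Given $\mathcal F_+$, the event $G\in T$ confines $G'$ to a fixed interval of length $3\tau+\tau\ell$.

Let $\chi(s_k)$ be the total variation distance between the law of $(s_1,\dots,s_j)$ given $s_k$ and its unconditional law. The Markov property and Lemma A.1(c) give
$$\mathbb P(G\in T\mid\mathcal F_+)\le K\kappa+\chi(s_k).$$
The mean of $\chi$ is the distance between the joint law of $((s_1,\dots,s_j),s_k)$ and the product of its two marginals. By forward mixing over $\tau\ell$ steps, it is at most $2^{-\ell}$. Take $\Omega_0=\{\chi(s_k)\le1/H\}\in\mathcal F_+$. Markov's inequality bounds $\mathbb P(\Omega_0^c)$, and $1/H\le\kappa$ finishes the proof. ∎

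Now put $U=U_S$. By Lemma A.4, every $R\in\mathcal V$ satisfies
$$\mathbb E|R-Q_R(U)|\le\eta:=\big(\epsilon/(24H)\big)^2.\tag{4}$$

**Proof of part (a).** Set
$$\ell=\lceil\log_2(1152H^3/\epsilon^2)\rceil,\qquad\zeta=2^{-\ell},\qquad\bar\sigma=\max\{\operatorname{sd}(\bar R),\tau\ell\}.$$
Apply Lemma A.5 to $G=\bar R$, so that $\kappa=\tau\ell/\bar\sigma$. Since $\bar R$ has the largest variance, Lemma A.1(b) gives, for all $R\in\mathcal V$,
$$Q_R(1-\zeta)-Q_R(\zeta)\le W:=K\bar\sigma\sqrt\ell.$$
Note that $W\ge\tau\ge\epsilon$ and $\kappa W=K\tau\ell^{3/2}$.

*Step 1: cells.* Partition $[\zeta,1-\zeta]$ into intervals $I$ of length at most $\epsilon/W$ on which $Q_{\bar R}$ varies by at most $\tau$. At most $W/\epsilon+W/\tau+3\le5W/\epsilon$ intervals are needed. Define
$$\Omega=\Omega_0\cap\{|\bar R-Q_{\bar R}(U)|\le\tau\}\cap\{\zeta\le U\le1-\zeta\},\qquad\Omega_I=\Omega\cap\{U\in I\}.$$
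Then $\mathbb P(\Omega^c)\le(H+2)\zeta+\eta$. On each cell $\Omega_I$, the return $\bar R$ lies in an interval of length $3\tau$. Hence
$$\|Pg\|^2\le K\kappa\|g\|^2\quad\text{for every }g\text{ supported on a single cell.}\tag{5}$$

*Step 2: a subspace of low dimension.* Let $E$ be the orthogonal projection onto the span of the cell indicators. Consider $A=PEP$ as an operator on $\mathcal H$. Its eigenvalues lie in $[0,1]$. Summing (5) over the cells of positive probability gives
$$\operatorname{tr}A=\sum_I\frac{\|P1_{\Omega_I}\|^2}{\mathbb P(\Omega_I)}\le K\kappa W/\epsilon.$$
Let $\mathcal H_1$ be the span of the eigenvectors with eigenvalue above $1/2$, and let $P_1$ project onto it. Then $\dim\mathcal H_1\le2\operatorname{tr}A$. Define $B$ on $\mathcal H$ to be zero on $\mathcal H_1$ and $(\mathrm{Id}-A)^{-1}$ on its orthogonal complement. Then $\|B\|\le2$. Since $P(\mathrm{Id}-E)R=(\mathrm{Id}-A)R$ for $R\in\mathcal H$,
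$$R=P_1R+BP(\mathrm{Id}-E)R.\tag{6}$$

*Step 3: the remainder is a mixture of short vectors.* For $R\in\mathcal V$, round the rank down and write
$$R=Q_R(\zeta\lfloor U/\zeta\rfloor)1_\Omega+e.$$
Here $|e|\le H$, and (4) gives $\mathbb E|e|\le\eta+H\zeta+H\,\mathbb P(\Omega^c)$. Therefore
$$\|e\|^2\le2H^2\eta+4H^3\zeta\le\epsilon^2/144.$$
Since $Q_R$ is nondecreasing,
$$R-e=Q_R(\zeta)1_\Omega+\sum_{i=2}^{2^\ell-1}a_i1_{\Omega\cap\{U\ge i\zeta\}},\qquad a_i\ge0,\quad\sum_ia_i\le W.$$
Put $g_i=(\mathrm{Id}-E)1_{\Omega\cap\{U\ge i\zeta\}}$, which does not depend on $R$. The threshold $i\zeta$ splits at most one cell. So $g_i$ is supported on a single cell, and $\|g_i\|^2\le\epsilon/W$. By (5), $\|Pg_i\|^2\le K\kappa\epsilon/W$. Since $(\mathrm{Id}-E)1_\Omega=0$, equation (6) becomes
$$R=P_1R+\sum_ia_iBPg_i+e',\qquad\|e'\|\le\epsilon/6.\tag{7}$$

*Step 4: counting.* The first term of (7) lies in a ball of radius $H$ in $\mathcal H_1$. That ball has an $\epsilon/6$-cover of log-size at most $\dim\mathcal H_1\cdot\log(1+12H/\epsilon)$.

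The second term lies in the convex hull of $0$ and the vectors $WBPg_i$. These are at most $2^\ell$ vectors, each of squared norm at most $K\kappa W\epsilon$. By Maurey's lemma (Pisier, 1981), the convex hull of $n$ Hilbert space vectors of norm at most $r$ is covered by $n^{\lceil r^2/u^2\rceil}$ balls of radius $u$. With $u=\epsilon/6$, this gives a cover of log-size at most $\ell\lceil K\kappa W/\epsilon\rceil$.

Adding the two covers gives an $\epsilon/2$-cover of $\mathcal V$ of log-size at most $K(\tau/\epsilon)\ell^{5/2}$. Each of its balls contains at most one element of $\mathcal N$, and $\ell\le K\log(2H^2/\epsilon)$. ∎

**Proof of part (b).** Let $F=R-\alpha_R\bar R$. Since $\operatorname{sd}(F)\le2\operatorname{sd}(R)$, we may assume that $\operatorname{sd}(R)/\tau$ is large. Lemma A.1(c) then gives
$$|Q_R(u)-\mathbb ER-\operatorname{sd}(R)\Phi^{-1}(u)|\le K\tau\qquad\text{for }u\in[1/4,3/4],$$
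and the same holds for $\bar R$.

By (4), with probability at least $1/2-2\eta\ge1/4$, we have $U\in[1/4,3/4]$ and both returns are within $1$ of their quantile functions at $U$. On this event the Gaussian terms cancel, so $|F-\mathbb EF|\le K\tau$.

The terms of $F$ lie in $[-1,1]$. If $\operatorname{sd}(F)>0$, Lemma A.1(c) applied to a rescaling of $F$ gives $1/4\le K\tau/\operatorname{sd}(F)$. ∎

### A.4 Proof of Theorem 4.2

**The true reward is retained.** Let $Z(R)=\mathbb E[y\operatorname{sgn}\Delta_R]$. By Hoeffding's inequality and the choice of $S$, with probability at least $1-\delta/2$,
$$Z(R^\star)-Z(S)\le2\sqrt{2\log(4|\mathcal R|/\delta)/m}.$$
By (1), the left side equals
$$\mathbb E\big[\beta\cdot(|\Delta_{R^\star}|-\Delta_{R^\star}\operatorname{sgn}\Delta_S)\big]\ge(\gamma/H)\,\mathcal L(R^\star;S).$$
The assumption on $m$ therefore gives $\mathcal L(R^\star;S)\le\xi$, that is, $R^\star\in\mathcal V$. Condition on ranking data with this property.

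**There are few tests.** Every $\epsilon_j$ lies in $[\frac12(CHN)^{-1/2},\tau]$, so $\xi\le\epsilon_j^4/(24^4H^5)$. Theorem 4.1 thus applies at every level. Put $\Theta=\log^{5/2}(2CHN)+\log(1/\delta)$. Then $t_j\le K(\tau/\epsilon_j)\Theta$, and a test at level $j$ has margin
$$k_F\le K\tau\sqrt{C\epsilon_j\Theta/N}.\tag{8}$$

**The expert passes every test.** Each test at level $j$ has a known representation that satisfies Lemma A.3 with $\nu=\nu_j$:

- For $j\ge1$, maximality of $\mathcal N_{j-1}$ gives $\operatorname{sd}(F)\le2\epsilon_j$. Use the representation in Lemma A.2.
- For $j=0$ and $C\tau^2\le H$, Theorem 4.1(b) gives $\operatorname{sd}(F)\le K_0\tau=K_0\epsilon_0$. Use Lemma A.2 again.
- For $j=0$ and $C\tau^2>H$, the test belongs to $\mathcal R$. Use $f_0=0$ and $f_h=F_h(s_h)$, for which $\sum_hf_h^2\le H=C\epsilon_0^2$.

The expert data are independent of the tests. By a union bound, with probability at least $1-\delta/2$, every test satisfies $|\hat J(F)-J(F;\pi^E)|\le k_F$. On this event $\pi^E$ is feasible in (2).

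Write $\mathrm{gap}(F)=J(F;\pi^E)-J(F;\hat\pi)$, which is linear in $F$. Optimality of $\hat\pi$ gives $\mathrm{gap}(\bar R)\le0$. Its feasibility gives $\mathrm{gap}(F)\le2k_F$ for every test.

**Summing over levels.** Choose an element of $\mathcal N_{j_*}$ within $\epsilon_{j_*}$ of $R^\star$, and follow its parents back to level $0$. This gives
$$R^\star=\alpha\bar R+\sum_{j=0}^{j_*}F^{(j)}+F',$$
where $\alpha\ge0$, each $F^{(j)}$ is a test at level $j$, and $\|F'\|\le\epsilon_{j_*}$. Both policies lie in $\Pi_C$, so Lemma A.2 gives $\mathrm{gap}(F')\le2\sqrt{CH}\,\epsilon_{j_*}\le2/\sqrt N$. The bounds (8) decrease geometrically in $j$. Hence
$$\mathrm{gap}(R^\star)\le K\tau\sqrt{C\epsilon_0\Theta/N}+2/\sqrt N.$$
Since $C\epsilon_0=\min\{C\tau,\sqrt{CH}\}\ge1$, the theorem follows. ∎

### A.5 Proof of Theorem 5.1

**Construction.** Put $b=\lfloor(\tau-1)/3\rfloor$, $n=\lfloor H/(3b+1)\rfloor$ and $p=5/C\le1/2$. Then $b\ge\tau/6$ and $H/8\le nb\le H/3$. An integer $d\ge1$ and a number $0<\alpha\le1/32$ are chosen below. Set
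$$\theta=\tfrac18\min\{1,\sqrt{d/(nN)}\},$$
with $\theta=1/8$ when $N=0$.

The rewards are indexed by $v\in\{\pm1\}^d$, and the dynamics do not depend on $v$. An episode consists of $n$ blocks, followed by an absorbing state with zero reward. Each block has three phases.

1. *One step.* The state is a fresh uniform context $w\in\{0,\dots,d-1\}$, with reward $0$. The agent chooses $u\in\{\pm1\}$. The environment draws $z\sim\mathrm{Ber}(\frac12+\theta u)$ and a fair bit $g$. The state does not record $u$.
2. *Rounds $j=1,\dots,b$, of two steps each.* In state $(w,z,g)$, which pays $0$, the agent chooses $a_j\in\{0,1\}$. With probability $1/j$, the bit $g$ is redrawn with mean
$$q_j=\tfrac12-4\alpha a_j-4\alpha1\{a_j\ne z\}\in[\tfrac14,\tfrac12].$$
The next state is $(w,z,g,a_j)$ and pays $\frac12+\alpha(2+v_w)(a_j-p)$. It leads to $(w,z,g)$.
3. *$b$ steps.* The state stays fixed and pays $(g+w/d)/2$ per step.

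All rewards lie in $[0,1]$. Blocks start afresh every $3b+1\le\tau$ steps, so every Markov policy mixes in $\tau$ steps.

**Optimal policy.** Induction on $j$ shows that, under any policy, the final bit $g$ has mean $b^{-1}\sum_j\mathbb Eq_j$. Up to a constant that does not depend on the policy, the expected return of a block is therefore
$$\alpha\sum_j\mathbb E\big[v_wa_j-2\cdot1\{a_j\ne z\}\big]\le\alpha b\,\mathbb E[v_wz].$$
Equality holds when $a_j=z$ throughout. The expert plays $u=v_w$ and $a_j=z$, which is optimal. Every policy has imitation gap at least
$$2\alpha b\theta\sum_{\text{blocks}}\mathbb P(u\ne v_w).\tag{9}$$

**Coverage.** Let $\mu$ choose $u$ uniformly and each $a_j\sim\mathrm{Ber}(p)$ independently. At steps with no decision, both policies take the same action.

The visitation ratio in the first phase is $2$. In the later phases, the state-action pair is a function of $(w,z,g,a_j)$ for the current or last round $j$. Under either policy, $g$ has conditional mean in $[1/4,1/2]$ given $w$, $z$ and the actions. The ratio is thus at most
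$$\frac{(3/4)(3/4)}{(1/2)(1/4)\,p}=\frac{4.5}p\le C.$$

**The rankings hide $v$.** Suppose that $C\le H$, that $d=1$ or $n=1$, and that
$$\alpha d\le\frac{b\sqrt{C/H}}{40\Lambda}.\tag{10}$$
Let $X$ be the sum of $a_j-p$ over all $nb$ rounds, and let $Y$ be the sum of $dg+w$ over the ends of the blocks. Up to a constant, the return is
$$\frac b{2d}\,Y+\alpha(2+v_w)X.$$
Here $Y$ is an integer. It determines $w$, because $d=1$ or $n=1$.

By Bernstein's inequality, with probability at least $1-4me^{-\Lambda}\ge0.9$, all $2m$ ranked trajectories satisfy
$$|X|\le\sqrt{2nbp\Lambda}+\Lambda\le3\Lambda\sqrt{H/C}.$$
On this event, (10) shows that the second terms of any two returns differ by less than $b/(2d)$. Since $2+v_w>0$, the labels then follow the lexicographic order of $(Y,X)$, whatever $v$ is. So the laws of the ranking data under any two values of $v$ are within total variation $0.1$. When $m=0$ this conclusion holds with no conditions.

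**The observations hide each coordinate.** Flipping one coordinate $v_w$ changes the expert's trajectory law only through $z$, and only in blocks with context $w$. The Kullback–Leibler divergence between the two laws of the expert data is
$$\frac{nN}d\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\theta)\,\|\,\mathrm{Ber}(\tfrac12-\theta)\big)\le\frac{16nN\theta^2}d\le\frac14.$$
By Pinsker's inequality, the laws of the full datasets are within total variation $0.1+\sqrt{1/8}<1/2$.

Now draw $v$ uniformly, as in Assouad's method. In each block and each context, the learned policy chooses $u\ne v_w$ with probability at least $1/4$. By (9), some $v$ has expected gap at least
$$\frac{\alpha nb}{16}\min\Big\{1,\sqrt{\frac d{nN}}\Big\}.\tag{11}$$

**Choice of parameters.**

- For (a) and (c), take $d=1$ and $\alpha=b\sqrt{C/H}/(40\Lambda)$. Then (10) holds, and $\alpha\le1/32$ because $C\tau^2\le H$.
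- For (b), we have $n=1$. Take $d=\lceil\sqrt{CH}\rceil$ and $\alpha=1/(480\Lambda)$. Then (10) holds because $b\ge H/6$.
- For (d), take $d=nN$ and $\alpha=1/32$.

Substituting into (11), with $nb\ge H/8$ and $b\ge\tau/6$, gives the four bounds. ∎
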